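\documentclass[final]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title[A two-level method on anisotropic meshes]{A Two-Level Method with Block Smoothing for High-Order Finite Elements on Anisotropic Simplicial Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee, Leng and Zhang proved that a piecewise linear auxiliary space and a Gauss--Seidel sweep give a mesh-independent convergence rate for Lagrange elements of a fixed degree on shape-regular meshes. We remove the dependence on the degree and the assumption of shape regularity at the same time. Under the maximum angle condition alone, and with exact solves on blocks that follow the short edges, the method for the Poisson equation converges uniformly in the mesh size, the degree and the aspect ratio, in every dimension. With a different auxiliary space, having at most one unknown per element, and blocks that also absorb the elements with large angles, the rate is uniform over all conforming simplicial meshes, all degrees and all positive elementwise constant diffusion coefficients. The blocks may contain many elements, and we show that this cannot be avoided with the linear auxiliary space. The main tool is a degree reduction on the simplex that is stable for each edge derivative separately.
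\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

High-order finite elements are often combined with stretched meshes, since this combination resolves boundary layers and edge singularities economically. Both ingredients make the linear systems harder to solve. One would like an iterative method whose convergence rate is insensitive to (1) the size and the grading of the mesh, (2) the polynomial degree, (3) the shape of the elements, and (4) the coefficients of the equation.

A convenient starting point is the auxiliary space method of Xu~\cite{Xu96}, in which a smoother on the high-order space is combined with a solver for linear elements on the same mesh. Lee, Leng and Zhang~\cite{LLZ} analyzed this method with a pointwise Gauss--Seidel smoother. Their main result~\cite[Theorem~4.2]{LLZ} states that the error transfer operator satisfies $\|\E\|_a^2=1-1/K$ with $K$ bounded independently of the mesh size. The proof uses scaling arguments for the nodal basis, so the bound depends on the degree $k$ and on the shape regularity of the mesh.

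On shape-regular meshes, the dependence on $k$ disappears if all unknowns of a vertex patch are relaxed together. This was proved by Pavarino~\cite{Pav} for tensor-product elements and by Sch\"oberl, Melenk, Pechstein and Zaglmayr~\cite{SMPZ} for triangles and tetrahedra. The bubble transform of Falk and Winther~\cite{FW} gives the underlying decomposition in any dimension. Recently, Li and Zheng~\cite{LZ1,LZ2} treated variable degrees, as well as discontinuous coefficients subject to local chain conditions. Ways to lower the cost on simplices are studied in~\cite{BFKP,Paz}. None of these works gives a bound that is uniform in the aspect ratio.

For stretched elements, line and plane relaxation are the classical remedies at low order~\cite{TOS}. Krzysik, Southworth and Philip~\cite{KSP} showed by Fourier analysis that Schwarz blocks of fixed size are no substitute for them. At high order, the closest result we know is that of Toselli and Vasseur~\cite{TV}. It concerns substructuring on geometrically refined tensor-product meshes, and its bound is independent of the aspect ratio but grows polylogarithmically in $k$. We are not aware of a bound for simplicial meshes that is uniform in both parameters.

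In this paper, we prove two such bounds for a two-level method with exact block solves. Both hold in every dimension $d\ge2$ and for every degree $k$, taken to be the same on all elements. Theorem~\ref{thm:main} keeps the linear auxiliary space of~\cite{LLZ} and assumes constant coefficients and the maximum angle condition. Every such mesh has suitable blocks of diameter at most $3h$, where $h$ is the largest element diameter. On shape-regular meshes the blocks can be the vertex patches, and the theorem of~\cite{LLZ} and the vertex patch estimate of~\cite{SMPZ} follow. Theorem~\ref{thm:all} allows any conforming simplicial mesh and any elementwise constant scalar coefficients. It uses an auxiliary space with at most one unknown per element and blocks selected by a strength threshold $\eta$, and it gives $K\le C(d)\eta^{-2}$. These are statements about convergence rates and not about cost: the number of elements in a block grows as the mesh degenerates.

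The proofs follow Pavarino's plan of multiplying by a partition of unity and then lowering the degree by one. On triangles and tetrahedra, a degree reduction that is stable in the full $H^1$ norm was constructed in~\cite{LZ2}. Such an estimate does not survive a stretching of the element. We show that the truncated Jacobi expansion with all parameters equal to $-1$ lowers the degree by one and is stable for the derivative along \emph{each edge separately}. This property is invariant under all affine maps.

We write $\|\cdot\|_{0,\omega}$ and $|\cdot|_{1,\omega}$ for the $L^2$ norm and the $H^1$ seminorm on $\omega$, and we omit $\omega$ if it is the whole domain. The symbol $\PP_n$ stands for the polynomials of total degree at most $n$, with $\PP_n=\{0\}$ for $n<0$. By $X\lesssim Y$ we mean $X\le CY$, where $C$ depends only on the quantities listed in the statement being proved.

The algorithm and its blocks are described in \S\ref{sec:alg}. In \S\ref{sec:red}, we construct the degree reduction. In \S\ref{sec:conv}, we prove uniform convergence with the linear auxiliary space, and in \S\ref{sec:all} we turn to arbitrary meshes and coefficients. Three test problems in \S\ref{sec:sharp} show that the assumptions of Theorem~\ref{thm:main} on the blocks, the angles and the coefficients cannot be dropped.

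\section{A two-level algorithm with block smoothing}\label{sec:alg}

Let $\Omega\subset\RR^d$, $d\ge2$, be a bounded Lipschitz polyhedron, and let $\Th$ be a conforming mesh of closed simplices $T$ with diameters $h_T$. Given numbers $\kappa_T>0$ and $\mu_T\ge0$, we set
\[
a(u,v):=\sum_{T\in\Th}\int_T(\kappa_T\nabla u\cdot\nabla v+\mu_Tuv)\,dx .
\]
The Poisson equation corresponds to $\kappa\equiv1$ and $\mu\equiv0$. The energy norm is $\|\cdot\|_a$, and $\|\cdot\|_{a,\omega}$ is its part on a union $\omega$ of elements. For $k\ge1$, let
\[
V_h:=\{v\in H^1_0(\Omega):\ v|_T\in\PP_k\ \ \forall\,T\in\Th\},
\]
and let $V_H$ be the same space for $k=1$. We seek $u_h\in V_h$ with $a(u_h,v)=\langle f,v\rangle$ for all $v\in V_h$. The hat function of a vertex $z$, interior or not, is denoted by $\psi_z$.

For an edge $e$, let $|e|$ be its length, $t_e$ a unit tangent, and $\partial_e:=t_e\cdot\nabla$. We measure the shape of $T$ by the smallest number $\sigma_T\ge1$ such that
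\begin{equation}\label{eq:sigma}
|\xi|\le\sigma_T\max_{e\subset T}|\xi\cdot t_e|\qquad\forall\,\xi\in\RR^d .
\end{equation}
A uniform bound $\sigma_T\le\sigma$ is the \emph{maximum angle condition} in the form given by Jamet~\cite{Jam}; see~\cite{KKV} for other formulations. A triangle with largest angle $\gamma$ has $\sigma_T=1/\cos(\gamma/2)$. The condition restricts neither the aspect ratio, nor the number of elements at a vertex, nor the ratio of the sizes of neighboring elements. For $g$ affine on $T$ we put
\[
[g]_T:=\max_{e\subset T}|\partial_eg|,\qquad\text{so that}\quad|\nabla g|\le\sigma_T[g]_T .
\]

By a \emph{partition} we mean a family $\theta_1,\dots,\theta_J$ of nonnegative, continuous, piecewise linear functions whose sum is $1$ on $\overline\Omega$. It is \emph{$(m,M)$-admissible for the lengths $\{\ell_T\}$} if, on every $T\in\Th$, at most $m$ of the $\theta_i$ are not identically zero and
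\begin{equation}\label{eq:adm}
\ell_T\,[\theta_i]_T\le M,\qquad i=1,\dots,J .
\end{equation}
The support of $\theta_i$ is a union $\omega_i$ of elements, and the corresponding \emph{block} is
\[
V_i:=\{v\in V_h:\ v(x)=0\text{ whenever }\theta_i(x)=0\}.
\]
The zero set of $\theta_i$ is a union of subsimplices of the mesh. Hence $V_i$ is spanned by the Lagrange basis functions whose nodes satisfy $\theta_i>0$, and $V_h=V_1+\dots+V_J$. Let $V_0\subset V_h$ be the auxiliary space; except in \S\ref{sec:all}, we take $V_0=V_H$.

\begin{algorithm}[Two-Level Method with Block Smoothing]\label{alg}
An iterate $u\in V_h$ is updated as follows.

{\bf Step 1.} Find $w_0\in V_0$ with $a(w_0,v)=\langle f,v\rangle-a(u,v)$ for all $v\in V_0$.

{\bf Step 2.} Replace $u$ by $u+w_0$.

{\bf Step 3.} For $i=1,\dots,J$ in turn, find $w_i\in V_i$ with $a(w_i,v)=\langle f,v\rangle-a(u,v)$ for all $v\in V_i$, and replace $u$ by $u+w_i$.
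\end{algorithm}

The algorithm makes sense for any subspaces $V_i$. When each of $V_1,\dots,V_J$ is spanned by one Lagrange basis function, it is the method analyzed in~\cite{LLZ}. Admissible partitions can be found by a rule modeled on the strong connections of algebraic multigrid~\cite{RS}.

\begin{Lemma}[Strong-Edge Partition]\label{lem:strong}
Let $\ell_T>0$ and $0<\eta\le1$. Call an edge $e$ strong if $|e|<\eta\,\ell_T$ for some element $T\supset e$. For each connected component $\mathcal C$ of the graph formed by all vertices and the strong edges, let $\theta_{\mathcal C}:=\sum_{z\in\mathcal C}\psi_z$. These functions form a partition that is $(d+1,1/\eta)$-admissible for $\{\ell_T\}$.
\end{Lemma}
\begin{proof}
The vertices of $T$ lie in at most $d+1$ components. Each $\theta_{\mathcal C}$ is constant along a strong edge. Along any other edge of $T$ it changes by at most $1$ over a length of at least $\eta\,\ell_T$.
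\end{proof}

If no edge is strong, the blocks are the vertex patches. On a Cartesian grid that is fine in one or in two directions and is cut into simplices, a suitable threshold gives overlapping line or plane relaxation.

\section{Degree reduction on a simplex}\label{sec:red}

In this section, $T$ is a simplex with vertices $z_0,\dots,z_d$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. For $\alpha\in[0,\infty)^{d+1}$, with $|\alpha|:=\sum_i\alpha_i$, we define
\[
D_{ij}:=(z_i-z_j)\cdot\nabla,\qquad X_i:=(z_i-x)\cdot\nabla,\qquad
L_\alpha:=\sum_{i<j}\lambda_i\lambda_jD_{ij}^2+\sum_i\alpha_iX_i .
\]
This is the Jacobi operator with parameters $\alpha_i-1$. Its algebraic properties are classical; see~\cite{DX}, and~\cite{AX} for parameters equal to $-1$. We derive those that we need.

Since $\sum_{i<j}\lambda_i\lambda_j(z_i-z_j)(z_i-z_j)^T=\sum_i\lambda_iz_iz_i^T-xx^T$, we have
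\begin{equation}\label{eq:L0}
L_0w=\sum_i\lambda_i\nabla^2w[z_i,z_i]-\nabla^2w[x,x].
\end{equation}
Euler's identity for homogeneous polynomials now shows that
\begin{equation}\label{eq:tri}
(X_i+l)\PP_l\subset\PP_{l-1},\qquad(L_\alpha+\nu_l)\PP_l\subset\PP_{l-1},\qquad\nu_l:=l(l-1+|\alpha|).
\end{equation}
Let $n\ge1$ and $n+|\alpha|>1$. For $0\le l<n$,
\begin{equation}\label{eq:gap}
\nu_n-\nu_l=(n-l)(n+l-1+|\alpha|)>0,
\end{equation}
so $L_\alpha+\nu_n$ is invertible on $\PP_{n-1}$. For each $w\in\PP_n$ there is therefore exactly one polynomial $q=:Z_{n,\alpha}w$ with
\begin{equation}\label{eq:Z}
q-w\in\PP_{n-1}\qquad\text{and}\qquad(L_\alpha+\nu_n)q=0 .
\end{equation}
The map $Z_{n,\alpha}$ is linear, vanishes on $\PP_{n-1}$, and depends continuously on $\alpha$. The next lemma bounds it in the \emph{unweighted} $L^2$ norm.

\begin{Lemma}\label{lem:L2}
Let $\alpha\in\{0,1\}^{d+1}$, $n\ge1$ and $n+|\alpha|\ge2$. Then, for all $w\in\PP_n$,
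\[
\|Z_{n,\alpha}w\|_{0,T}\le c_d\|w\|_{0,T},\qquad c_d:=\prod_{r=1}^{d+1}\Big(1+\frac{(d+1)(d+2)}{r}\Big).
\]
\end{Lemma}
\begin{proof}
Let $(u,v)$ be the mean value of $uv$ over $T$, let $\|\cdot\|$ be the associated norm, and let $\langle u,v\rangle_i$ be the mean value of $uv$ over the facet opposite $z_i$. Denote by $\mathbb O_l$ the orthogonal complement of $\PP_{l-1}$ in $\PP_l$. We write
\[
q:=Z_{n,\alpha}w=\sum_{l=0}^nq_l,\quad q_l\in\mathbb O_l,\qquad S:=\{i:\alpha_i=0\},\quad s:=\#S=d+1-|\alpha| .
\]
By \eqref{eq:Z}, $q_n$ is the orthogonal projection of $w$ onto $\mathbb O_n$, so $\|q_n\|\le\|w\|$.

We first show that $q_l=0$ for $l<n-s$. If all entries of $\beta$ are positive and $W:=\prod_i\lambda_i^{\beta_i-1}$, then $D_{ij}(W\lambda_i\lambda_j)=(\beta_i\lambda_j-\beta_j\lambda_i)W$, and hence
\[
L_\beta u=W^{-1}\sum_{i<j}D_{ij}(W\lambda_i\lambda_jD_{ij}u).
\]
The factor $W\lambda_i\lambda_j$ vanishes at both ends of each interior chord of $T$ parallel to $z_i-z_j$. Integration by parts along these chords shows that $L_\beta$ is symmetric with respect to the weight $W$. Thus $Z_{n,\beta}w$ is orthogonal, with this weight, to $(L_\beta+\nu_n)\PP_{n-1}=\PP_{n-1}$, where $\nu_n$ is formed with $\beta$. Take $\beta_i=t>0$ for $i\in S$ and $\beta_i=1$ otherwise. Testing with $p\prod_{i\in S}\lambda_i$ gives
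\[
\int_T(Z_{n,\beta}w)\,p\prod_{i\in S}\lambda_i^{t}\,dx=0\qquad\forall\,p\in\PP_{n-1-s}.
\]
As $t\to0$ we obtain $(q,p)=0$, which is the claim.

Next we compute the action of $X_i$ between the spaces $\mathbb O_l$. The field $z_i-x$ has divergence $-d$ and is tangent to the facets through $z_i$. On the remaining facet, its outward normal component is minus the height of $T$. The divergence theorem gives
\[
(X_iu,v)+(u,X_iv)=d\,(u,v)-d\,\langle u,v\rangle_i .
\]
By \eqref{eq:tri}, $(X_iq_l,q_l)=-l\|q_l\|^2$, and $(X_iq_j,q_l)=0$ for $j<l$. Consequently,
\begin{equation}\label{eq:trace}
d\,\langle q_l,q_l\rangle_i=(2l+d)\|q_l\|^2,\qquad(X_iq_j,q_l)=-d\,\langle q_j,q_l\rangle_i\quad(j>l).
\end{equation}
(Trace bounds for a single layer $\mathbb O_l$ are known; compare~\cite{WH} and~\cite[Lemma~3.2]{LZ2}.) From \eqref{eq:trace} and the Cauchy--Schwarz inequality, we get for $l<j\le n$
\begin{equation}\label{eq:off}
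|(X_iq_j,q_l)|\le\sqrt{(2j+d)(2l+d)}\,\|q_j\|\|q_l\|\le(n+l+d)\|q_j\|\|q_l\| .
\end{equation}

Finally, let $\mathbf 1:=(1,\dots,1)$. The operator $L_{\mathbf 1}$ is symmetric for $(\cdot,\cdot)$, so by \eqref{eq:tri} it equals $-l(l+d)$ on $\mathbb O_l$. Moreover, $L_\alpha=L_{\mathbf 1}-\sum_{i\in S}X_i$ and $l(l+d)-sl=\nu_l$. Testing $(L_\alpha+\nu_n)q=0$ with $q_l$, $0\le l<n$, therefore yields
\[
(\nu_n-\nu_l)\|q_l\|^2=\sum_{i\in S}\sum_{j>l}(X_iq_j,q_l).
\]
The number $N:=n+l-1+|\alpha|$ is at least $1$, and $n+l+d=N+s\le(s+1)N$. By \eqref{eq:gap} and \eqref{eq:off},
\[
\|q_l\|\le\frac{s(s+1)}{n-l}\sum_{j>l}\|q_j\| .
\]
We apply this for $l=n-1,n-2,\dots,\max(n-s,0)$ and arrive at
\[
\|q\|\le\sum_l\|q_l\|\le\prod_{r=1}^s\Big(1+\frac{s(s+1)}r\Big)\|q_n\|\le c_d\|w\| .\qedhere
\]
\end{proof}

\begin{Theorem}[Edgewise Stable Degree Reduction]\label{thm:red}
Let $n\ge2$ and $Z_T:=Z_{n,0}$. Then $I-Z_T$ is a projection of $\PP_n$ onto $\PP_{n-1}$. For every $w\in\PP_n$, every subsimplex $F$ of $T$ and every edge $e$ of $T$,
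\begin{gather}
(Z_Tw)|_F=Z_F(w|_F),\label{eq:face}\\
\|Z_Tw\|_{0,T}\le c_d\|w\|_{0,T},\qquad\|\partial_eZ_Tw\|_{0,T}\le c_d\|\partial_ew\|_{0,T}.\label{eq:edge}
\end{gather}
Here $Z_F$ is the same operator on the simplex $F$, and $Z_F=0$ if $F$ is a vertex.
\end{Theorem}
\begin{proof}
The projection property follows from \eqref{eq:Z}. Let $q:=Z_Tw$. On $F$, the term $\lambda_i\lambda_jD_{ij}^2$ vanishes unless $z_i,z_j\in F$, and the remaining terms form the operator $L_0$ of $F$. The number $\nu_n=n(n-1)$ does not depend on the dimension. Hence $q|_F$ satisfies \eqref{eq:Z} on $F$, and \eqref{eq:face} follows by uniqueness.

The first bound in \eqref{eq:edge} is Lemma~\ref{lem:L2} with $\alpha=0$. For the second, let $e=[z_i,z_j]$. Differentiating \eqref{eq:L0}, we find
\begin{align*}
D_{ij}L_0q-L_0D_{ij}q&=\nabla^2q[z_i,z_i]-\nabla^2q[z_j,z_j]-2\nabla^2q[x,z_i-z_j]\\
&=\nabla^2q[z_i+z_j-2x,\,z_i-z_j]=(X_i+X_j)D_{ij}q .
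\end{align*}
Thus $(L_\alpha+n(n-1))D_{ij}q=0$, where $\alpha_i=\alpha_j=1$ and the other entries of $\alpha$ are zero. For this $\alpha$ we have $\nu_{n-1}=n(n-1)$. Also $D_{ij}q-D_{ij}w\in\PP_{n-2}$. By uniqueness in \eqref{eq:Z},
\[
D_{ij}Z_Tw=Z_{n-1,\alpha}D_{ij}w,
\]
and Lemma~\ref{lem:L2} gives the second bound.
\end{proof}

We now return to the mesh. For a member $\theta_i$ of a partition and $w\in V_h$, we define a product of degree $k$ by taking $n=k+1$ and
\[
(\theta_i\circ w)|_T:=\theta_iw-Z_T(\theta_iw),\qquad T\in\Th .
\]
It depends only on the restriction of $w$ to $\omega_i$.

\begin{Lemma}[Discrete Product Rule]\label{lem:prod}
We have $\theta_i\circ w\in V_i$ and $\sum_i\theta_i\circ w=w$. On every element, with constants depending only on $d$,
\begin{align*}
\|\theta_i\circ w\|_{0,T}&\lesssim\|w\|_{0,T},\\
|\theta_i\circ w|_{1,T}&\lesssim|w|_{1,T}+\sigma_T[\theta_i]_T\big(h_T|w|_{1,T}+\|w\|_{0,T}\big).
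\end{align*}
\end{Lemma}
\begin{proof}
By \eqref{eq:face}, $\theta_i\circ w$ is continuous and vanishes on each subsimplex on which $\theta_iw$ vanishes. Hence it lies in $V_i$. The sum over $i$ equals $w-Z_Tw=w$ on $T$. The $L^2$ bound follows from \eqref{eq:edge} and $0\le\theta_i\le1$.

For the last bound we drop the index $i$. Clearly $|\theta w|_{1,T}\le|w|_{1,T}+\sigma_T[\theta]_T\|w\|_{0,T}$. Let $\overline w_T$ be the mean value of $w$ on $T$. The Poincar\'e inequality for convex sets~\cite{PW,Beb} reads
\begin{equation}\label{eq:PW}
\|w-\overline w_T\|_{0,T}\le\pi^{-1}h_T|w|_{1,T}.
\end{equation}
Put $g:=(\theta-\theta(z_0))(w-\overline w_T)$. Since $\theta w-g\in\PP_k$, we have $Z_T(\theta w)=Z_Tg$. Since $|\theta-\theta(z_0)|\le h_T[\theta]_T$ on $T$, the product rule and \eqref{eq:PW} give $\|\partial_eg\|_{0,T}\le2h_T[\theta]_T|w|_{1,T}$ for every edge $e$ of $T$. By \eqref{eq:sigma} and \eqref{eq:edge},
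\[
|Z_T(\theta w)|_{1,T}^2\le\sigma_T^2\sum_{e\subset T}\|\partial_eZ_Tg\|_{0,T}^2\lesssim\sigma_T^2h_T^2[\theta]_T^2|w|_{1,T}^2 .\qedhere
\]
\end{proof}

\section{Convergence rate estimate with the linear auxiliary space}\label{sec:conv}

Let $P_i$ be the $a$-orthogonal projection onto $V_i$. The error transfer operator of Algorithm~\ref{alg} is $\E=(I-P_J)\cdots(I-P_1)(I-P_0)$. As in~\cite{LLZ}, we start from an exact expression for its norm, namely the identity of Xu and Zikatanov~\cite{XZ}. For any subspaces with $V_h=V_0+\dots+V_J$,
\begin{equation}\label{eq:XZ}
\|\E\|_a^2=1-\frac1K,\qquad K=\sup_{\|v\|_a=1}\ \inf_{\sum v_i=v}\ \sum_{i=0}^J\Big\|P_i\sum_{j=i}^Jv_j\Big\|_a^2,
\end{equation}
where $v\in V_h$ and $v_i\in V_i$. We say that $V_1,\dots,V_J$ have \emph{overlap $m$} if, for each $T$, at most $m$ of them contain a function that is not identically zero on $T$. The following consequence of \eqref{eq:XZ} is standard.

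\begin{Lemma}\label{lem:K}
If $V_1,\dots,V_J$ have overlap $m$, then
\[
\frac14\sup_{\|v\|_a=1}\inf_{\sum v_i=v}\sum_{i=0}^J\|v_i\|_a^2\ \le\ K\ \le\ 1+m^2\sup_{\|v\|_a=1}\inf_{\sum v_i=v}\sum_{i=1}^J\|v_i\|_a^2 ,
\]
where both infima are over the decompositions $v=v_0+\dots+v_J$ with $v_i\in V_i$.
\end{Lemma}
\begin{proof}
Let $y_i:=P_i\sum_{j\ge i}v_j$. Then $\|y_0\|_a\le\|v\|_a$. For $i\ge1$, we have $\|y_i\|_a^2\le m\sum_T\sum_{j\ge1}\|v_j\|_{a,T}^2$, where $T$ runs over the elements on which $V_i$ does not vanish. Each $T$ occurs for at most $m$ indices $i$, and the upper bound follows. For the lower bound, observe that
\[
\sum_{i=0}^Ja(y_i,v_i)=\sum_{j\ge i}a(v_j,v_i)=\frac12\|v\|_a^2+\frac12\sum_{i=0}^J\|v_i\|_a^2,
\]
and apply the Cauchy--Schwarz inequality on the left.
\end{proof}

To describe the width of the blocks on a graded mesh, we use a \emph{size function}. This is a function $\varrho:\RR^d\to(0,\infty)$ such that, for some $\Lambda\ge1$,
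\[
|\varrho(x)-\varrho(y)|\le\Lambda|x-y|\quad\forall\,x,y\in\RR^d,\qquad\varrho\ge h_T\ \text{ on each }T\in\Th .
\]
We set $\varrho_T:=\max_T\varrho$. No assumption on the mesh is involved, since the constant $h:=\max_Th_T$ is a size function with $\Lambda=1$. So is the maximum of $\min_Th_T$ and the functions $h_T-\operatorname{dist}(x,T)$. The domain enters only through a constant $c_\Omega>0$ such that $|B\setminus\Omega|\ge c_\Omega|B|$ for all balls $B$ centered on $\partial\Omega$.

Averages over element patches are not available to us, because the patches may be thin. We average instead over a Whitney-type family of balls and then interpolate.

\begin{Lemma}\label{lem:coarse}
Let $\varrho$ be a size function.

{\rm(i)} There is a partition that is $(m,M)$-admissible for $\{\varrho_T\}$, with $m$ and $M$ depending only on $d$ and $\Lambda$, and there are points $y_j\in\overline\Omega$ such that $\omega_j$ lies in the ball of radius $\frac32\varrho(y_j)$ about $y_j$.

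{\rm(ii)} Let $\sigma_T\le\sigma$ for all $T$. For every $v\in H^1_0(\Omega)$ there is $v_H\in V_H$ with
\[
|v_H|_1+\|\varrho^{-1}(v-v_H)\|_0\lesssim|v|_1,\qquad\|v_H\|_0\lesssim\|v\|_0,
\]
where the constants depend only on $d$, $\sigma$, $\Lambda$ and $c_\Omega$.
\end{Lemma}
\begin{proof}
The function $r:=\varrho/(10\Lambda)$ has Lipschitz constant at most $1/10$. Choose a maximal family of points $y_j\in\overline\Omega$ such that the balls $B(y_j,r_j/4)$, $r_j:=r(y_j)$, are disjoint. The family is finite. Let $B_j:=B(y_j,r_j)$, and let $tB_j$ be the concentric ball of radius $tr_j$. We record four facts.
\begin{enumerate}
\item[(a)] The balls $\frac23B_j$ cover $\overline\Omega$. Indeed, by maximality each $x\in\overline\Omega$ has a $j$ with $|x-y_j|\le(r(x)+r_j)/4\le r_j/2+|x-y_j|/40$.
\item[(b)] Each point $x$ lies in at most $C(d)$ of the balls $5B_j$. Indeed, $x\in5B_j$ implies $\frac23r(x)\le r_j\le2r(x)$, and the balls $\frac14B_j$ are disjoint.
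\item[(c)] If $B_l$ meets $B_j$, then $\frac9{11}\le r_l/r_j\le\frac{11}9$. Hence $2B_l\subset5B_j$ and $y_j\in5B_l$, so there are at most $C(d)$ such indices $l$.
\item[(d)] If $T$ meets $B_j$ at a point $x$, then $h_T\le\varrho(x)\le11\Lambda r_j$, and $\varrho_T\le(1+\Lambda)\varrho(x)\lesssim r_j$. In particular, the elements that meet $B_j$ have total volume $\lesssim r_j^d$.
\end{enumerate}
Let $g_j(x):=\max\{0,1-|x-y_j|/r_j\}$. By (a), $\sum_lg_l\ge1/3$ on $\overline\Omega$. The functions $\chi_j:=g_j/\sum_lg_l$ sum to $1$ on $\overline\Omega$ and vanish outside $B_j$, and $|\nabla\chi_j|\lesssim r_j^{-1}$ by (c).

To prove (i), let $\theta_j:=\sum_z\chi_j(z)\psi_z$. If $\theta_j\not\equiv0$ on $T$, then a vertex of $T$ lies in $B_j$. So (b) bounds $m$, and (d) gives $\varrho_T[\theta_j]_T\le\varrho_T\|\nabla\chi_j\|_{L^\infty(T)}\lesssim1$. By (d), $\omega_j\subset12\Lambda B_j$, which is a ball of radius $\frac65\varrho(y_j)$.

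To prove (ii), extend $v$ by zero. Let $b_l$ be the mean value of $v$ over $B_l$ if this ball does not meet $\partial\Omega$, and let $b_l:=0$ otherwise. In the second case, $b_l$ is the mean value of $v$ over $B(y,r_l)\setminus\Omega$ for any $y\in B_l\cap\partial\Omega$. So, whenever $B_l$ meets $B_j$, (c) shows that $b_l$ is the mean value of $v$ over a subset of $5B_j$ of measure $\gtrsim r_j^d$. The Cauchy--Schwarz inequality and the Poincar\'e inequality on $5B_j$ give
\[
b_l^2\lesssim r_j^{-d}\|v\|_{0,5B_j}^2,\quad\|v-b_l\|_{0,5B_j}\lesssim r_j|v|_{1,5B_j},\quad|b_l-b_j|^2\lesssim r_j^{2-d}|v|_{1,5B_j}^2 .
\]
The function $\widetilde v:=\sum_lb_l\chi_l$ vanishes on $\partial\Omega$, and $\nabla\widetilde v=\sum_l(b_l-b_j)\nabla\chi_l$. Thus, almost everywhere in $B_j\cap\Omega$,
\[
|\widetilde v|^2\lesssim r_j^{-d}\|v\|_{0,5B_j}^2,\qquad|\nabla\widetilde v|^2\lesssim r_j^{-d}|v|_{1,5B_j}^2,
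\]
and also $\|v-\widetilde v\|_{0,B_j\cap\Omega}\lesssim r_j|v|_{1,5B_j}$. Summing over $j$ and using (a), (b) and (d), we obtain $\|\varrho^{-1}(v-\widetilde v)\|_0\lesssim|v|_1$ and
\begin{equation}\label{eq:sup}
\sum_T|T|\,\|\widetilde v\|_{L^\infty(T)}^2\lesssim\|v\|_0^2,\qquad\sum_T|T|\,\|\nabla\widetilde v\|_{L^\infty(T)}^2\lesssim|v|_1^2 .
\end{equation}
Now let $v_H:=\sum_z\widetilde v(z)\psi_z\in V_H$. On each $T$ we have $[v_H]_T\le\|\nabla\widetilde v\|_{L^\infty(T)}$, and so
\[
|v_H|\le\|\widetilde v\|_{L^\infty(T)},\quad|\nabla v_H|\le\sigma\|\nabla\widetilde v\|_{L^\infty(T)},\quad|\widetilde v-v_H|\le h_T\|\nabla\widetilde v\|_{L^\infty(T)} .
\]
Since $h_T\le\varrho$ on $T$, the assertion follows from \eqref{eq:sup}.
\end{proof}

We can now prove our first main result.

\begin{Theorem}[Uniform Convergence in Degree and Aspect Ratio]\label{thm:main}
Let $\kappa>0$ and $\mu\ge0$ be constant, let $\sigma_T\le\sigma$ for all $T\in\Th$, and let $\varrho$ be a size function. Let the blocks come from a partition that is $(m,M)$-admissible for $\{\varrho_T\}$. Then, for every $k\ge1$ and every ordering of the blocks, Algorithm~\ref{alg} with $V_0=V_H$ satisfies
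\[
\|\E\|_a^2=1-\frac1K,\qquad K\le C\,m^3(1+M^2),
\]
where $C$ depends only on $d$, $\sigma$, $\Lambda$ and $c_\Omega$. In particular, $K\lesssim\eta^{-2}$ for the partition of Lemma~\ref{lem:strong} with $\ell_T=\varrho_T$, and $K\lesssim1$ for the partition of Lemma~\ref{lem:coarse}{\rm(i)}.
\end{Theorem}
\begin{proof}
Given $v\in V_h$, take $v_0:=v_H$ from Lemma~\ref{lem:coarse}, and let $w:=v-v_0$ and $v_i:=\theta_i\circ w$. By Lemma~\ref{lem:prod}, $v=\sum_{i=0}^Jv_i$ and $v_i\in V_i$. By \eqref{eq:adm}, $[\theta_i]_T\le M/\varrho(x)\le M/h_T$ for all $x\in T$. Lemma~\ref{lem:prod} therefore gives
\[
\|v_i\|_{0,T}^2\lesssim\|w\|_{0,T}^2,\qquad|v_i|_{1,T}^2\lesssim(1+M^2)\big(|w|_{1,T}^2+\|\varrho^{-1}w\|_{0,T}^2\big).
\]
At most $m$ of $v_1,\dots,v_J$ are nonzero on $T$. Summing and using Lemma~\ref{lem:coarse}(ii), we find
\begin{equation}\label{eq:stable}
\sum_{i=1}^J\|v_i\|_a^2\lesssim m(1+M^2)\big(\kappa|v|_1^2+\mu\|v\|_0^2\big)=m(1+M^2)\|v\|_a^2 .
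\end{equation}
Lemma~\ref{lem:K} finishes the proof.
\end{proof}

\begin{remark}[Shape-Regular Meshes]\rm
On a shape-regular mesh, let $\varrho$ be piecewise linear with $\varrho(z)=\max_{T\ni z}h_T$. It is comparable to $h_T$ on $T$ and has a bounded gradient, so it extends to a size function with $\Lambda$ depending only on $\Omega$ and the shape regularity. The hat functions are then admissible with bounded $M$, and \eqref{eq:stable} is the vertex patch decomposition of~\cite{SMPZ}. Each $v_i$ vanishes on a facet of every element. For fixed $k$, a scaling argument thus shows that its expansion in the Lagrange basis is stable in the energy norm. Every basis function lies in at most $d+1$ blocks, so Lemma~\ref{lem:K} bounds $K$ for the pointwise smoother as well, with a constant that now depends on $k$. This is the uniform convergence theorem of~\cite{LLZ}.
\end{remark}

\section{Arbitrary meshes and discontinuous coefficients}\label{sec:all}

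Lemma~\ref{lem:prod} compares functions on one element at a time. It is therefore unaffected by jumps of the coefficients, and it tolerates a large $\sigma_T$ provided that $[\theta_i]_T$ is small. To exploit this, we replace $V_H$ by a space built from local energy minimizers. Gluing local functions with a partition of unity is familiar from spectral coarse spaces~\cite{GenEO}. Minimizing the energy subject to prescribed or penalized averages goes back to multiscale methods~\cite{MP,CEL}. The point here is that one unknown per element suffices for all degrees.

Let a partition be given. For $c=(c_T)_{T\in\Th}$, let $E_ic$ be the minimizer of
\[
\mathcal J_i(w):=\|w\|_{a,\omega_i}^2+\sum_{T\subset\omega_i}\kappa_Th_T^{-2}|T|\,(\overline w_T-c_T)^2
\]
among the restrictions to $\omega_i$ of functions in $V_h$. The quadratic part $\mathcal Q_i$ of $\mathcal J_i$, obtained by setting $c=0$, is positive definite. Hence $E_i$ is well defined and linear. We put
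\[
V_*:=\Big\{\sum_{i=1}^J\theta_i\circ E_ic:\ c\in\RR^{\Th}\Big\}\subset V_h .
\]
This space has one generator for each element $T$, supported in the union of those $\omega_i$ that contain $T$. In particular, $\dim V_*\le\#\Th$.

\begin{Theorem}[Uniform Convergence on All Simplicial Meshes]\label{thm:all}
Let $\Th$ be any conforming simplicial mesh, and let $\kappa_T>0$, $\mu_T\ge0$ and $k\ge1$ be arbitrary. If the partition is $(m,M)$-admissible for the lengths $\{\sigma_Th_T\}$, then Algorithm~\ref{alg} with $V_0=V_*$ satisfies
\[
\|\E\|_a^2=1-\frac1K,\qquad K\le C(d)\,m^3(1+M^2).
\]
In particular, the partition of Lemma~\ref{lem:strong} with $\ell_T=\sigma_Th_T$ gives $K\le C(d)\,\eta^{-2}$.
\end{Theorem}
\begin{proof}
Given $v\in V_h$, let $c_T:=\overline v_T$, and let $w_i:=v-E_ic$ on $\omega_i$. Set $v_0:=\sum_i\theta_i\circ E_ic$ and $v_i:=\theta_i\circ w_i\in V_i$. Since $\sum_i\theta_i\circ v=v$, we have $v=\sum_{i=0}^Jv_i$. Because $E_ic$ is the minimizer,
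\[
\mathcal Q_i(w_i)=\mathcal J_i(v)-\mathcal J_i(E_ic)\le\mathcal J_i(v)=\|v\|_{a,\omega_i}^2 .
\]
By \eqref{eq:PW}, $h_T^{-2}\|w_i\|_{0,T}^2\le|w_i|_{1,T}^2+h_T^{-2}|T|\,(\overline{w_i})_T^2$. Since $\sigma_T[\theta_i]_T\le M/h_T$, Lemma~\ref{lem:prod} yields
\[
\|v_i\|_a^2\lesssim(1+M^2)\sum_{T\subset\omega_i}\big(\|w_i\|_{a,T}^2+\kappa_Th_T^{-2}\|w_i\|_{0,T}^2\big)\le2(1+M^2)\,\mathcal Q_i(w_i).
\]
Hence $\sum_{i\ge1}\|v_i\|_a^2\lesssim m(1+M^2)\|v\|_a^2$, and Lemma~\ref{lem:K} applies.
\end{proof}

\begin{remark}[Size of the Blocks]\rm
On a shape-regular mesh, no edge is strong once $\eta$ is small enough. Theorem~\ref{thm:all} then says that vertex patches are uniform in the degree and in arbitrary coefficient jumps, without the chain conditions of~\cite{LZ1}. If $\sigma_T>1/\eta$, all edges of $T$ are strong, so an isolated sliver only causes its vertex patches to be merged. At the other extreme, the strong edges may connect all vertices. There is then a single block, and the statement is trivial.
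\end{remark}

\section{Sharpness of the assumptions}\label{sec:sharp}

Throughout this section, $d=2$, $\mu\equiv0$ and $V_0=V_H$. All lower bounds come from the first inequality of Lemma~\ref{lem:K}.

\subsection{Test Problem 1---thin blocks}
Let $\Omega=(0,1)^2$ and $\kappa\equiv1$. Divide $\Omega$ into rectangles of width $h$ and height $\varepsilon h$, where $0<\varepsilon\le1$ and both $1/h$ and $1/(2\varepsilon h)$ are integers. Cut each rectangle along a diagonal. Then $\sigma_T=\sqrt2$ for every $\varepsilon$. The following bound is in the spirit of~\cite{KSP}.

\begin{Proposition}\label{prop:thin}
There is an absolute constant $c>0$ with the following property. Let $k\ge2$ and $\varepsilon h\le c$. Let $V_1,\dots,V_J$ be any subspaces with overlap $m$ and $V_h=V_H+\sum_iV_i$, each supported in a horizontal strip of height $\delta h$. Then $K\ge c/(m\delta^2)$.
\end{Proposition}
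\begin{proof}
Let $b(x):=t(1-t)$, where $t$ is the fractional part of $x/h$, and let $g(y):=\min(y,1-y)$. Let $v\in V_h$ be the piecewise quadratic interpolant of $gb$. On $T$, the function $v-\overline g_Tb$ is a quadratic with nodal values of size at most $\varepsilon h$. By scaling, it is $O(\varepsilon h)$ and its gradient is $O(1)$. Hence $|v|_1^2\lesssim h^{-2}$.

The $L^2(T)$ distance from $b$ to $\PP_1$ is at least $c_1|T|^{1/2}$ with an absolute $c_1>0$, and $\sum_T|T|\,\overline g_T^2\ge(\int_\Omega g)^2=1/16$. So $\|v-v_0\|_0\ge c_1/4-C\varepsilon h\gtrsim1$ for all $v_0\in V_H$ if $c$ is small. For any decomposition of $v$, Friedrichs' inequality across the strips gives
\[
1\lesssim\Big\|\sum_{i\ge1}v_i\Big\|_0^2\le m\sum_{i\ge1}\|v_i\|_0^2\le m(\delta h)^2\sum_{i\ge1}|v_i|_1^2 .
\]
Dividing by $|v|_1^2$ proves the claim.
\end{proof}

Pointwise relaxation and vertex patches have $\delta=2\varepsilon$. For fixed $k\ge2$, the constant $K$ of either smoother thus grows at least like the square of the aspect ratio. On the other hand, let $\delta\le1$ be such that $\delta/\varepsilon$ and $1/(\delta h)$ are integers, and let the $\theta_i$ be the hat functions in $y$ with spacing $\delta h$. For $\varrho\equiv\sqrt2h$, they are $(2,M)$-admissible with $M=\sqrt2/\delta$. For $k\ge2$ and $\varepsilon h\le c$, Theorem~\ref{thm:main} and Proposition~\ref{prop:thin} then give $M^2\lesssim K\lesssim M^2$, uniformly in $k$ and $\varepsilon$. The power of $M$ in Theorem~\ref{thm:main} is therefore optimal.

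\subsection{Test Problem 2---one large angle}
Let $\Omega=(-2,2)^2$ and $\kappa\equiv1$. For $0<\varepsilon<1$, let $T_\varepsilon$ be the triangle with vertices $(\pm1,0)$ and $(0,\varepsilon)$. Join $(0,\varepsilon)$ to the two upper corners of $\Omega$, join $(1,0)$ to the two right corners, and join $(-1,0)$ to the two left corners and the lower right one. The seven triangles other than $T_\varepsilon$ stay nondegenerate as $\varepsilon\to0$. All edges have length at least $1$, so the hat functions are $(3,6)$-admissible for $\varrho\equiv6$. Only the bound on $\sigma_T$ fails.

\begin{Proposition}
For these meshes, the vertex patches and $k\ge2$, we have $K\ge c(k)/\varepsilon$ with $c(k)>0$.
\end{Proposition}
\begin{proof}
Let $v$ be piecewise quadratic, equal to $1-x^2$ on $T_\varepsilon$ and zero at all quadratic nodes outside $T_\varepsilon$. Then $|v|_1\lesssim1$, and $\|v-v_0\|_{0,T_\varepsilon}^2\gtrsim\varepsilon$ for all $v_0\in V_H$. Each $v_i$ with $i\ge1$ vanishes on an edge of $T_\varepsilon$, and none of these edges is vertical. After the substitution $y=\varepsilon\widehat y$, equivalence of norms gives $\|v_i\|_{0,T_\varepsilon}\le C(k)\varepsilon\|\partial_yv_i\|_{0,T_\varepsilon}$. Hence $\varepsilon\lesssim C(k)^2\varepsilon^2\sum_{i\ge1}|v_i|_1^2$ for every decomposition of $v$.
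\end{proof}

\subsection{Test Problem 3---a checkerboard coefficient}
Fix a mesh containing two triangles $T_1$ and $T_2$ that are disjoint from $\partial\Omega$ and meet only at a vertex $z$. Let $\kappa=1$ on $T_1\cup T_2$ and $\kappa=\tau>0$ elsewhere. This is the usual example of a coefficient that is not quasi-monotone~\cite{DSW}.

\begin{Proposition}
With the vertex patches as blocks, $\sup_{k,\tau}K=\infty$. Thus $V_*$ cannot be replaced by $V_H$ in Theorem~\ref{thm:all}.
\end{Proposition}
\begin{proof}
Since $1/r\notin L^2((0,1),r\,dr)$, the functional $p\mapsto\int_0^1p\,dr$ is unbounded on the polynomials in that norm. So there are $f_k\in\PP_k$ with $f_k(0)=0$, $f_k(1)=1$ and $\int_0^1rf_k'(r)^2\,dr\to0$. Let $v\in V_h$ equal $f_k(1-\psi_z)$ on $T_1$ and $0$ on $T_2$. Then $|v|_{1,T_1}\to0$, and we can choose $\tau=\tau(k)$ so that $\|v\|_a\to0$. Since $v=1$ on an edge of $T_1$, Friedrichs' inequality gives $v\to1$ in $L^2(T_1)$.

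If $K$ were bounded, there would be decompositions with $\sum_{i\ge0}|v_i|_{1,T_1\cup T_2}^2\to0$. Each $v_i$ with $i\ge1$ vanishes on an edge of $T_1$ and on an edge of $T_2$, so $v-v_0\to0$ in $L^2(T_1\cup T_2)$. As $v_0$ is piecewise linear, $v_0-v_0(z)\to0$ on both triangles. Thus $v_0(z)$ would tend both to $1$ and to $0$.
\end{proof}

\section{Conclusions}

Under the maximum angle condition and for constant coefficients, linear elements remain an effective auxiliary space at every degree and every aspect ratio, provided that the blocks of the smoother are wide enough across the thin directions. One auxiliary unknown per element, together with larger blocks around badly shaped elements, extends the uniform rate to all conforming simplicial meshes and elementwise constant coefficients. Both results rest on the edgewise estimate \eqref{eq:edge}. We have assumed exact subspace solves and a uniform degree. Fast inexact solvers for the blocks and for $V_*$, and variable degrees on stretched meshes, are not addressed here.

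\end{document}
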